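\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\Xb{{\boldsymbol X}}
\def\Zb{{\boldsymbol Z}}
\def\ib{{\boldsymbol i}}
\def\jb{{\boldsymbol j}}
\def\A{\mathcal{A}}
\def\G{\mathcal{G}}
\def\I{\mathcal{I}}
\def\M{\mathcal{M}}
\def\R{\mathcal{R}}
\def\tr{\mathrm{tr}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the limits of PCA from incomplete inner products under the high-dimensional setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product-PCA ranks its components using only the inner products between two halves of the sample, and when $p/n\to c$ it needs a stronger signal than principal component analysis (PCA). We ask how much any method can learn from a prescribed subset of the inner products. The data are Gaussian with one spike of known size over an identity bulk, and the target is the vector of principal component scores. The observed pairs may form any sequence of graphs with a connected dense limit. For all but countably many $c>1$, we prove that the best attainable squared cosine converges, identify its limit through a least squares problem whose coefficients are subgraph densities, and show that this limit can be approached in polynomial time. We also obtain the recovery threshold in closed form, for every $c$, for decomposable designs with finitely many cliques and for the landmark (Nystr\"om) design, provided that the cliques or the landmark set are smaller than $p$ by a constant factor. It follows that, when $c>1$, every method confined to the inner products between a fixed number of equal groups has a strictly larger threshold than PCA. In contrast, three equal groups lose nothing when $c<1/3$.
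\end{abstract}

\section{Introduction}

Principal component analysis (PCA) can be carried out through the inner products between observations. Let $X_1,\ldots,X_n\in\mathbb{R}^p$ be independent $N(0,\Sigma)$ vectors, stacked as the rows of $\Xb$, and consider the simple spiked model (SSM)
\begin{equation}\label{ssm}
\Sigma=I+\theta\gamma\gamma^\top,\qquad |\gamma|=1,\qquad \lambda=1+\theta>1 .
\end{equation}
PCA estimates the direction of the score vector $\Xb\gamma$ by the leading eigenvector $\hat u$ of the Gram matrix $G=\Xb\Xb^\top/p$, and it estimates $\gamma$ by the direction of $\Xb^\top\hat u$. When $p/n\to c$, these estimates are asymptotically correlated with their targets exactly when $\lambda$ exceeds $\lambda'=1+\sqrt c$ (Baik, Ben Arous and P\'ech\'e, 2005; Paul, 2007).

Several methods use only part of $G$. The cross-data-matrix method of Yata and Aoshima (2010) and the product-PCA (PPCA) of Hung and Huang (2023) split $\Xb$ into halves $\Xb_1,\Xb_2$, and their eigenvalue estimates are the singular values of $2\Xb_1\Xb_2^\top/n$. Hung, Yeh and Huang (2024) showed that this reduces the bias of the eigenvalues, and they studied the protection it gives against outliers. They also found a price: the threshold rises to
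\[
\lambda^*=\big(1+c+\sqrt{c^2+4c}\,\big)^{1/2}>\lambda' .
\]
Other methods discard inner products to save computation. Landmark methods keep those that involve a chosen subsample (Williams and Seeger, 2001), and punctured kernel methods keep a random subset (Couillet, Chatelain and Le Bihan, 2021). The threshold of a particular algorithm does not tell us whether the signal was missed by the algorithm or lost with the discarded entries.

The limits of arbitrary procedures are understood when all of $G$ is available (see Perry et al., 2018). They are also understood for low-rank signals in noise that has independent entries and a variance profile (Guionnet et al., 2022; Mergny, Ko and Krzakala, 2024). Rotationally invariant noise is studied by Barbier et al.\ (2022) and Dudeja, Liu and Ma (2024), and the spectrum of a single cross-product matrix by Mergny and Zdeborov\'a (2025). A general incomplete Gram matrix fits none of these frameworks. It has no rotational symmetry, and the dependence among its entries matters at first order. For distinct $i,j,k$ we have $E(G_{ik}G_{kj}\mid X_i,X_j)=X_i^\top\Sigma X_j/p^2$, so the observed entries carry information about the missing ones.

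This article determines what can be recovered from an arbitrary dense set of inner products under the Gaussian SSM when $c>1$. For every connected limiting design, we give a variational formula for the best accuracy and an estimator that approaches it in polynomial time. The formula holds outside a countable set of values of $c$. For decomposable and landmark designs whose cliques are smaller than $p$ by a constant factor, we compute the threshold explicitly and do not need $c>1$.

Section~2 states these results. Section~3 applies them to partition-based PCA, and Section~4 discusses their scope. The proofs are in the Appendix.

\section{Asymptotic Limits of PCA from Incomplete Inner Products}

A \emph{design} is a symmetric $n\times n$ matrix $M$ of zeros and ones with $M_{ii}=1$. The statistician knows $M$ and sees the entrywise product $M\circ G$. Any function of $M\circ G$ is called \emph{observable}. We work under the following conditions.
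\begin{itemize}
\item[(C1)] The observations are Gaussian and follow the SSM (\ref{ssm}), with $\lambda$ fixed and known.
\item[(C2)] $p/n\to c\in(0,\infty)$.
\item[(C3)] The designs are non-random and converge, as graphs, to a graphon $\M:[0,1]^2\to[0,1]$. That is, the homomorphism density of every finite simple graph in $M$ converges to its density in $\M$.
\end{itemize}
Every sequence of designs has a subsequence that satisfies (C3); see Lov\'asz (2012). The limit $\M$ is \emph{connected} if there is no set $A$ of measure strictly between 0 and 1 such that $\M=0$ almost everywhere on $A\times A^c$. Cross-data, landmark, banded and randomly punctured designs of positive density all have connected limits.

Put $y=\Xb\gamma/\sqrt p$, $\beta=\lambda n/p$ and $u=y/\sqrt\beta$. Then
\begin{equation}\label{decomp}
G=W+yy^\top=W+\beta uu^\top ,
\end{equation}
where $u\sim N(0,I_n/n)$ is independent of $W=\Zb\Zb^\top/p$, and $\Zb$ is an $n\times(p-1)$ standard Gaussian matrix. Since $|u|\to1$, the best expected squared cosine with the score vector is, up to $o(1)$,
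\[
\R_n=\sup\big\{E\langle\hat u,u\rangle^2:\ \hat u \text{ an observable unit vector}\big\}.
\]
It does not depend on $\gamma$. We call $u$ \emph{unrecoverable} if $\R_n\to0$. We call it \emph{recoverable} if some randomized polynomial-time estimator has $\liminf E\langle\hat u,u\rangle^2>0$.

The eigenvector estimate $\hat\gamma=\Xb^\top\hat u/|\Xb^\top\hat u|$ satisfies $\langle\hat\gamma,\gamma\rangle^2=\beta\langle\hat u,u\rangle^2/\hat u^\top G\hat u$. When $c>1$, the spectrum of $G$ stays away from $0$ and $\infty$, so eigenvector estimates of this form have the same threshold as the scores.

\subsection{The case of general designs}

Let $\G$ be a simple graph on the vertices $0,\ldots,k+\ell$, of which $0,\ldots,k$ are called roots. Define the weight
\[
\omega_\G(i_0,\ldots,i_k)=n^{-\ell}\sum_{i_{k+1},\ldots,i_{k+\ell}}\ \prod_{\{a,b\}\in\G}M_{i_ai_b}\ \in[0,1].
\]
If $\G$ contains the path $0,1,\ldots,k$, its \emph{walk matrix} of length $k$ is
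\begin{equation}\label{walk}
F_\G(G)_{ij}=\sum_{i_0=i,\ i_1,\ldots,i_{k-1},\ i_k=j}\omega_\G(i_0,\ldots,i_k)\,G_{i_0i_1}\cdots G_{i_{k-1}i_k}.
\end{equation}
For $k=0$ this is a diagonal matrix. Walk matrices are observable and can be computed in polynomial time. Their linear span $\A$ contains $I$ and $M\circ G$, and it is closed under products, transposes and the map $F\mapsto M\circ F$. For $F\in\A$ put
\begin{equation}\label{states}
\tau(F)=\lim n^{-1}E\,\tr F(G),\qquad \varphi(F)=\lim E\,u^\top F(G)u .
\end{equation}
By Lemma~\ref{lem.walk} these limits exist, and Wick's formula expresses them as finite combinations of subgraph densities of $\M$. For example, if $\M$ has edge density $e$, then $\varphi(M\circ G)=1+\lambda e/c$ and $\tau\{(M\circ G)^2\}=1+e/c$. Define
\begin{equation}\label{q}
q(c)=1-\lim_{\kappa\to\infty}\ \inf_{F\in\A}\Big[\varphi\{(I-F)^\top(I-F)\}+\kappa\,\tau(F^\top F)\Big].
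\end{equation}
This number lies in $[0,1]$ and depends only on $(c,\lambda,\M)$.

\begin{thm}\label{thm.general}
Assume (C1)--(C3).
\begin{enumerate}
\item[(a)] If $c>1$, then $\limsup\R_n\le q(c)$.
\item[(b)] If $\M$ is connected, then for every $c'>c$ and $\epsilon>0$ there is a randomized polynomial-time estimator with
\[
\liminf E\langle\hat u,u\rangle^2\ge (c/c')\,q(c')-\epsilon .
\]
\item[(c)] If $\M$ is connected, then $q(c)/c$ is non-increasing on $(1,\infty)$. At every continuity point $c>1$ of $q$, and hence for all but countably many $c>1$,
\[
\R_n\to q(c),
\]
and polynomial-time estimators come within any $\epsilon>0$ of this limit. Moreover, with $c^*=\sup(\{1\}\cup\{c>1:q(c)>0\})$, the vector $u$ is recoverable for $1<c<c^*$ and unrecoverable for $c>c^*$.
\end{enumerate}
\end{thm}

Thus, in the range $c>1$, no connected design has a gap between its statistical and computational thresholds. Two sequences of designs with the same connected limit have the same threshold.

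Formula (\ref{q}) measures how much of $u$ can be confined, by walk matrices, to a subspace of dimension $o(n)$. The estimator in (b) first finds such a subspace from most of the sample. It then locates $u$ inside the subspace by multiplying cross-data matrices of small held-out groups. This step uses the unbiasedness of such products, as in Yata and Aoshima (2010) and Kong and Valiant (2017).

Part (a) rests on the log-concavity of the Wishart law for $p>n$. We use it to show that the gradient of the log posterior density of $u$ is close to $-nKu$ for some $K\in\A$. The idea of approximating conditional expectations in convex matrix models by Langevin dynamics comes from Guionnet and Shlyakhtenko (2009) and Jekel (2022).

\subsection{The case of decomposable designs}

Split $\{1,\ldots,n\}$ into a fixed number of blocks whose sizes, divided by $p$, have positive limits. Let $C_1,\ldots,C_m$ be unions of blocks that cover $\{1,\ldots,n\}$, and suppose that $G_{ij}$ is observed exactly when $i$ and $j$ lie in a common $C_k$. We call the design \emph{decomposable} if, for each $k\ge2$, the separator
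\[
S_k=C_k\cap(C_1\cup\cdots\cup C_{k-1})
\]
is non-empty and lies in one of the earlier cliques $C_1,\ldots,C_{k-1}$.

Let $A$ and $B$ range over the list $C_1,\ldots,C_m,S_2,\ldots,S_m$, with repetitions kept. Put $\sigma_A=1$ for a clique and $\sigma_A=-1$ for a separator, and write $t_A=\lim|A|/p$. Define two matrices of order $2m-1$:
\begin{equation}\label{DO}
D=\mathrm{diag}\left(\sigma_A\frac{\lambda^2(1-t_A)}{(1+\theta t_A)^2}\right),\qquad \Omega_{AB}=\frac{t_{A\cap B}}{1-t_{A\cap B}} .
\end{equation}
The matrix $\Omega$ is positive semidefinite, so $D\Omega$ has real eigenvalues.

\begin{thm}\label{thm.decomp}
Assume (C1)--(C2), and let the design be decomposable with $t_{C_k}<1$ for all $k$. Let $\rho$ be the largest eigenvalue of $D\Omega$. Then $u$ is unrecoverable if $\rho<1$ and recoverable if $\rho>1$.
\end{thm}

Here the subspace in the first step of the estimator is explicit. Let $G_A^{-1}$ be the inverse of the principal submatrix of $G$ on $A$, padded with zeros. The subspace is spanned by the eigenvectors, with eigenvalues nearest to zero, of
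\begin{equation}\label{K}
K(G)=\lambda\sum_A\sigma_A(1+\theta t_A)\,G_A^{-1}-\theta I .
\end{equation}
For a single clique and $c>1$, we get $\rho=c\lambda^2/(c+\theta)^2$, and $\rho>1$ reduces to $\lambda>\lambda'$. Two further cases lead to scalar equations.

\begin{thm}\label{thm.star}
Assume (C1)--(C2). Let $S$ be a set of landmarks with $|S|/p\to t\in(0,1)$, and let $r=1/c-t>0$. Suppose that all inner products involving a landmark are observed. In each of the following cases, $u$ is unrecoverable if $\Theta<1$ and recoverable if $\Theta>1$.
\begin{enumerate}
\item[(a)] The other observations form $m$ groups of sizes $(r_k+o(1))p$, with $0<r_k<1-t$. Inner products are observed within these groups but not between them. Then
\begin{equation}\label{star}
\Theta=\theta^2t+\sum_{k=1}^m\frac{\lambda^2t\,\theta^2r_k}{(1+\theta t)^2-(1-t)\theta^2r_k},
\end{equation}
with $\Theta=\infty$ if a denominator is not positive.
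\item[(b)] No inner product between two distinct non-landmarks is observed (the Nystr\"om design). Then
\begin{equation}\label{nystrom}
\Theta=\theta^2\left\{t+r\,\frac{\lambda^2t}{(1+\theta t)^2}\right\}.
\end{equation}
\end{enumerate}
\end{thm}

These expressions can be compared directly with the PCA condition $\theta^2(t+r)>1$.
\begin{itemize}
\item In the Nystr\"om design a landmark counts as a full observation. Any other observation counts as the fraction $\lambda^2t/(1+\theta t)^2$ of one, and this fraction tends to 1 as $t\to1$.
\item Both (\ref{star}) and (\ref{nystrom}) increase with $\theta$, because $\lambda/(1+\theta t)$ and $\theta/(1+\theta t)$ do. Each design therefore has a single critical value of $\lambda$.
\end{itemize}

\section{Efficiency Loss of Partition-Based PCA}

We now return to the gap between $\lambda'$ and $\lambda^*$. One might hope to close it by using more groups, or by processing the cross-data matrices in a better way than by singular value decomposition. Whether this is possible depends on $c$.

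\begin{thm}\label{thm.loss}
Assume (C1)--(C2). Split the sample into a fixed number $m\ge2$ of groups of sizes $n/m+o(n)$. Suppose that, apart from the diagonal of $G$, only the inner products between different groups are observed.
\begin{enumerate}
\item[(a)] If $c>1$, there is $\lambda''>\lambda'$, depending only on $(c,m)$, such that $u$ is unrecoverable for every $\lambda<\lambda''$. The same holds, with $\lambda''$ depending on $(c,\delta)$, for every design that omits all inner products between two disjoint sets of at least $\delta n$ observations, where $\delta>0$ is fixed.
\item[(b)] If $m\ge3$ and $c<\lfloor(m-1)/2\rfloor/m$, then for large $n$ the whole matrix $G$ can almost surely be computed from the inner products between groups.
\end{enumerate}
\end{thm}

\begin{itemize}
\item For $c>1$, some efficiency loss is forced by discarding the within-group inner products, whatever is done with the rest. As an example, take $m=2$ and $c=2$, so that $\lambda'\approx2.41$ and $\lambda^*\approx2.54$. The cross-data matrix is contained in the Nystr\"om design whose landmarks are the first half of the sample. By (\ref{nystrom}), the threshold of that larger design is already about $2.48$.
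\item Part (b) is the classical identification argument of factor analysis (Anderson and Rubin, 1956). We include it because it shows that part (a) cannot hold for all $c$.
\end{itemize}

\section{Discussion}

Under the Gaussian SSM, Theorem~\ref{thm.general} describes what any method can learn from a connected dense set of inner products when $c>1$. Theorems~\ref{thm.decomp} and~\ref{thm.star} evaluate the threshold for decomposable and landmark designs.

Some questions are left open. We have not shown that $q$ is continuous, which accounts for the countable exceptional set. For a general design with $c\le1$ we have only the lower bound of Theorem~\ref{thm.general}(b), since the log-concavity argument is no longer available. The running time of the general estimator is a polynomial whose degree depends on the model and on the desired accuracy, and we have not examined its finite-sample performance. Several spikes, an unknown $\lambda$ and a general bulk spectrum are not covered.

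\section*{References}
\begin{description}
\item Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. {\it Proceedings of the Third Berkeley Symposium}, 5, 111--150.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\it Annals of Probability}, 33, 1643--1697.
\item Barbier, J., Camilli, F., Mondelli, M. and S\'aenz, M. (2022). Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.
\item Couillet, R., Chatelain, F. and Le Bihan, N. (2021). Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering. {\it International Conference on Machine Learning}.
\item Dalalyan, A. S. (2017). Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent. {\it Conference on Learning Theory}.
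\item Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. {\it Annals of Statistics}, 21, 1272--1317.
\item Dudeja, R., Liu, S. and Ma, J. (2024). Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.
\item Guionnet, A., Ko, J., Krzakala, F. and Zdeborov\'a, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.
\item Guionnet, A. and Shlyakhtenko, D. (2009). Free diffusions and matrix models with strictly convex interaction. {\it Geometric and Functional Analysis}, 18, 1875--1916.
\item Hung, H. and Huang, S. Y. (2023). On the efficiency-loss free ordering-robustness of product-PCA. Preprint.
\item Hung, H., Yeh, C. C. and Huang, S. Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.
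\item Jekel, D. (2022). Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. {\it International Mathematics Research Notices}, 2022, 4514--4619.
\item Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. {\it Annals of Statistics}, 45, 2218--2247.
\item Lov\'asz, L. (2012). {\it Large Networks and Graph Limits}. American Mathematical Society.
\item Mergny, P., Ko, J. and Krzakala, F. (2024). Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.
\item Mergny, P. and Zdeborov\'a, L. (2025). Spectral thresholds in correlated spiked models and fundamental limits of partial least squares. arXiv:2510.17561.
\item Noiry, N. (2021). Spectral measures of spiked random matrices. {\it Journal of Theoretical Probability}, 34, 923--952.
\item Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. {\it Journal of Functional Analysis}, 173, 361--400.
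\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\it Statistica Sinica}, 17, 1617--1642.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. {\it Annals of Statistics}, 46, 2416--2451.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. {\it Lecture Notes in Mathematics}, 1206, 167--241.
\item Williams, C. K. I. and Seeger, M. (2001). Using the Nystr\"om method to speed up kernel machines. {\it Advances in Neural Information Processing Systems}, 13.
\item Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it Journal of Multivariate Analysis}, 101, 2060--2077.
\end{description}

\appendix
\section{Appendix: Proofs}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random matrix, $\|A\|_2=(E\|A\|_F^2/n)^{1/2}$. The letter $C$ denotes constants that do not depend on $n$.

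We use the following standard facts. If $|A|/p\to t<1$, then outside an event of exponentially small probability the spectrum of the submatrix $W_A$ lies in any given neighbourhood of $[(1-\sqrt t)^2,(1+\sqrt t)^2]$. Each fixed moment of $\|W_A^{-1}\|$ is bounded, and
\begin{equation}\label{inv}
p^{-1}\tr W_A^{-1}\to t/(1-t),\qquad p^{-1}\tr W_A^{-2}\to t/(1-t)^3 .
\end{equation}

\subsection{Walk matrices}

Let $\Xi_0,\Xi_1,\ldots$ be independent standard Gaussian elements of the space of symmetric matrices with the Frobenius inner product, independent of the data. A \emph{generalized walk matrix} is defined as in (\ref{walk}), except that each step carries one of the letters $G$, $W$ or $\Xi_k/\sqrt p$. A step that carries $\Xi_k/\sqrt p$ need not be an edge of $\G$.

Consider the polynomials in the underlying independent Gaussian variables whose Hermite coefficients are all nonnegative. This class contains the entries of $u$, $W$, $G$ and $\Xi_k$. It is closed under sums, products and subtraction of the mean, and its members have nonnegative means. This gives a comparison principle.
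\begin{itemize}
\item[(P)] The mean of a product of weighted sums of such polynomials, with weights in $[0,1]$, can only increase when all weights are replaced by 1.
\end{itemize}

\begin{lemma}\label{lem.walk}
Assume (C1)--(C3).
\begin{enumerate}
\item[(a)] For every generalized walk matrix $F$ and every fixed integer $L\ge1$, the sequence $(E\|F\|^{Ln})^{1/(Ln)}$ is bounded.
\item[(b)] The limits (\ref{states}) exist and depend only on $(F,c,\lambda,\M)$.
\item[(c)] If a generalized walk matrix $F$ has no letter $G$, then there is $F'\in\A$ with $\|E(F\mid W)-F'(W)\|_2\to0$.
\item[(d)] For every $F\in\A$ there is $\tilde F\in\A$ with $E|F(W)u-\tilde F(G)u|^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F_0$ be the ordinary product of the letters of $F$. By (P),
\[
E\|F\|^{2k}\le E\,\tr(FF^\top)^k\le E\,\tr(F_0F_0^\top)^k\le nE\|F_0\|^{2k}.
\]
Take $k=Ln$ and use the Gaussian tail bound for the norm of a Gaussian matrix.

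(b) Let $\Psi(\jb)$ be a power of $n$ times a product of entries of $W$ and $u$, indexed by a tuple $\jb$, and suppose that $\sum_\jb E\Psi(\jb)$ is bounded. By Wick's formula, $E\Psi(\jb)$ is a finite sum over pairings. Each pairing contributes a product of powers of $n$, $p$ and $p-1$, times the indicator that certain coordinates of $\jb$ coincide. Hence
\begin{equation}\label{average}
\sum_\jb\omega_\G(\ib,\jb)\,E\Psi(\jb)=\sum_{\text{pairings}}a_n\,\omega_{\G'}(\ib).
\end{equation}
Here $\G'$ is obtained by merging the coinciding vertices and removing the vertices of $\jb$ from the list of roots. Loops and repeated edges can be dropped, since $M_{ii}=1$ and $M_{ij}^2=M_{ij}$. The coefficients $a_n$ are products of powers of $n$, $p$ and $p-1$, and they add up to $\sum_\jb E\Psi(\jb)$. They are therefore bounded, and so they converge. Expanding $G=W+\beta uu^\top$ and taking $\ib$ empty proves (b).

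For (c) and (d) we need a reduction. Suppose that $\sum_\jb\Psi(\jb)$ is a product of factors of the form $u^\top W^bu$ or $n^{-1}\tr W^b$. Consider the matrix whose $(i_0,i_s)$ entry is
\begin{equation}\label{closed}
\sum_{i_1,\ldots,i_{s-1}}\sum_\jb\omega_\G(\ib,\jb)\,W_{i_0i_1}\cdots W_{i_{s-1}i_s}\,\Psi(\jb),
\end{equation}
where $\ib=(i_0,\ldots,i_s)$ and $\G$ contains the path through $\ib$. Let $Y$ be the error made by replacing $\Psi$ with $E\Psi$, and let $Y_0=W^s\sum_\jb\{\Psi(\jb)-E\Psi(\jb)\}$. By (P),
\[
\|Y\|_2\le\|Y_0\|_2\to0,\qquad E|Yu|^2\le E|Y_0u|^2\to0 .
\]
Together with (\ref{average}) and (a), this shows that (\ref{closed}) equals a combination of walk matrices of length $s$ evaluated at $W$, up to an error that vanishes in both senses.

(c) Apply Wick's formula to the $\Xi_k$, for which $E\,\Xi_{ij}\Xi_{ab}=(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja})/2$. Contracting a pair of steps reconnects the walk, creates at most one new closed cycle, and contributes a factor $1/(2p)$. After all contractions, the $W$-steps form one open path and some closed cycles, possibly of length zero. There are no more cycles than factors $1/p$. Each term is thus a convergent scalar times a matrix of the form (\ref{closed}).

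(d) Let $F$ be a walk matrix of length $k$, and expand $G=W+\beta uu^\top$ in $F(G)u$. One term is $F(W)u$. In any other term, let the first factor $uu^\top$ occur at step $s+1$, so that $s<k$. Up to a power of $\beta$, that term is a matrix of the form (\ref{closed}) applied to $u$, with $\jb=(i_{s+1},\ldots,i_k)$. Hence $F(G)u=F(W)u+F'(W)u+o(1)$ in $L^2$, where $F'\in\A$ involves only shorter walks. Induction on $k$ finishes the proof.
\end{proof}

\subsection{The upper bound}

We say that an observable matrix $K$ has property $S(\eta)$ if
\begin{equation}\label{Seta}
\limsup_{n\to\infty}\ \sup_T\Big|E\langle Ku,Tu\rangle-n^{-1}E\,\tr T\Big|\le\eta ,
\end{equation}
where $T$ ranges over all observable matrices with $\|T\|\le1$.

\begin{lemma}\label{lem.score}
Assume (C1)--(C3) and $c>1$. For every $\eta>0$, some $K\in\A$ has property $S(\eta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exact identity.} On the positive definite cone, the density of $W$ is proportional to $\exp\{-\frac p2\tr\,v_n(W)\}$, where $v_n(x)=x-\frac{p-n-2}{p}\log x$. For large $n$ its extension by zero is continuously differentiable. By (\ref{decomp}), the gradient of the log density of $u$ given $G$ is $-n\{I-\lambda v_n'(W)\}u$. We integrate by parts in $u$, with $G$ held fixed, against the vector field $u\mapsto Tu$. This gives
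\[
E\langle\{I-\lambda v_n'(W)\}u,Tu\rangle=n^{-1}E\,\tr T .
\]
An observable $T$ is a function of $(M\circ W,u)$, and $u$ is independent of $W$. Therefore
\begin{equation}\label{stein}
E\langle(I-\lambda J)u,Tu\rangle=n^{-1}E\,\tr T,\qquad J=E\{v_n'(W)\mid M\circ W\}.
\end{equation}
For $F\in\A$ we have $E|\{J-F(W)\}u|^2=\|J-F(W)\|_2^2$. By Lemma~\ref{lem.walk}(d), it is enough to make $\limsup\|J-F(W)\|_2$ arbitrarily small.

\emph{Step 2: sampling the missing entries.} Choose a compact interval in $(0,\infty)$ whose interior contains $[(1-c^{-1/2})^2,(1+c^{-1/2})^2]$. Let $v\in C^2(\mathbb{R})$ equal $x-(1-1/c)\log x$ on this interval, with $v''$ constant on either side of it. Then $0<\alpha_1\le v''\le\alpha_2$ for some constants $\alpha_1,\alpha_2$, and
\begin{equation}\label{vv}
\|v_n'(W)-v'(W)\|_2\to0 .
\end{equation}
The function $A\mapsto\tr\,v(A)$ has gradient $v'(A)$. The eigenvalues of its Hessian are divided differences of $v'$, so they lie in $[\alpha_1,\alpha_2]$. In particular, $A\mapsto v'(A)$ is $\alpha_2$-Lipschitz in the Frobenius norm.

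We use two known bounds for the quadratic Wasserstein distance $\mathcal W$. Let $\tilde\mu\propto e^{-f}$ on $\mathbb{R}^d$, with $m_1I\preceq\nabla^2f\preceq m_2I$. The logarithmic Sobolev and transportation inequalities (Otto and Villani, 2000) give
\begin{equation}\label{OV}
\mathcal W(\mu,\tilde\mu)^2\le m_1^{-2}\int|\nabla\log(d\mu/d\tilde\mu)|^2d\mu .
\end{equation}
Next, let $\mu_k$ be the law of $x_k$, where $x_{k+1}=x_k-h'\nabla f(x_k)+\sqrt{2h'}\,\xi_k$ with independent standard Gaussian $\xi_k$ and $h'\le2/(m_1+m_2)$. By Theorem~1 of Dalalyan (2017),
\begin{equation}\label{ULA}
\mathcal W(\mu_k,\tilde\mu)\le(1-m_1h')^k\,\mathcal W(\mu_0,\tilde\mu)+2(m_2/m_1)\sqrt{h'd}.
\end{equation}

Fix $M\circ W$, and apply these bounds on the affine space of symmetric matrices with these observed entries. Its dimension is at most $n^2/2$. Take $f=\frac p2\tr\,v$ and $h'=2h/p$ with $h$ small, and let $\mu$ be the conditional law of $W$. The iteration becomes
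\[
A_0=M\circ W,\qquad A_{k+1}=A_k+(\bm1\bm1^\top-M)\circ\big\{-hv'(A_k)+2\sqrt{h/p}\;\Xi_k\big\}.
\]
By (\ref{vv}) and (\ref{OV}), $E\,\mathcal W(\mu,\tilde\mu)^2=o(n)$. Also $E\,\mathcal W(\mu_0,\mu)^2\le E\|W\|_F^2\le Cn$. Since $v'$ is Lipschitz, (\ref{vv}) and (\ref{ULA}) give
\[
\limsup_{n\to\infty}\big\|J-E\{v'(A_k)\mid M\circ W\}\big\|_2\le C\{(1-\alpha_1h)^k+\sqrt h\},
\]
with $C$ independent of $h$ and $k$. We fix $h$ and $k$ so that the right side is as small as desired.

\emph{Step 3: polynomial approximation.} Call a sequence of symmetric random matrices \emph{approximable} if it can be approximated arbitrarily well, in $\limsup\|\cdot\|_2$, by symmetric linear combinations of generalized walk matrices with no letter $G$. This property is preserved by linear combinations and by $A\mapsto M\circ A$.

It is also preserved by $A\mapsto v'(A)$. Indeed, if $F$ approximates $A$, then $\|v'(A)-v'(F)\|_2\le\alpha_2\|A-F\|_2$. By Lemma~\ref{lem.walk}(a), $\|F\|$ has bounded moments and is at most a constant outside an event of exponentially small probability. The Weierstrass theorem then approximates $v'(F)$ by polynomials in $F$.

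By induction, $v'(A_k)$ is approximable. Conditional expectation is a contraction for $\|\cdot\|_2$, so Lemma~\ref{lem.walk}(c) yields the required element of $\A$.
\end{proof}

\begin{lemma}\label{lem.upper}
Suppose that $K$ has property $S(\delta^2)$, and put $N_\delta=\delta^2(K^\top K+\delta^2I)^{-1}$. Then
\[
\|N_\delta\|_2^2\le\delta/2+\delta^2+o(1),\qquad \R_n\le E|N_\delta u|^2+\delta+o(1),
\]
and $E|(I-N_\delta)u|^2\le1-E|N_\delta u|^2$.
\end{lemma}

\begin{proof}
First take $T=\delta^2(KK^\top+\delta^2I)^{-1}$ in (\ref{Seta}). We have $\|K^\top T\|\le\delta/2$ and $\tr T=\tr N_\delta\ge\tr N_\delta^2$, which proves the first bound.

Next, for an observable unit vector $\hat u$, take $T=K(K^\top K+\delta^2I)^{-1}\hat u\hat u^\top$. This matrix has rank at most one and norm at most $1/(2\delta)$, and $K^\top T=(I-N_\delta)\hat u\hat u^\top$. Hence, uniformly in $\hat u$,
\begin{align*}
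E\langle\hat u,u\rangle^2&\le E\{\langle N_\delta u,\hat u\rangle\langle\hat u,u\rangle\}+\delta/2+o(1)\\
&\le\tfrac12E|N_\delta u|^2+\tfrac12E\langle\hat u,u\rangle^2+\delta/2+o(1).
\end{align*}
This is the second bound. The third holds because $(1-x)^2+x^2\le1$ on $[0,1]$ and $E|u|^2=1$.
\end{proof}

\subsection{From a subspace to a vector}

\begin{lemma}\label{lem.boost}
Assume (C1)--(C3) with $\M$ connected, and let $c'>c$. Let $\I_0$ be a uniformly random set of $\lfloor nc/c'\rfloor$ indices, and let $u_0$ be the vector $u$ of that subsample. Suppose that, for every $\epsilon>0$, a matrix $F$ can be computed in polynomial time from the observed entries within $\I_0$ such that
\[
\limsup E|(I-F)u_0|^2\le1-q'+\epsilon,\qquad\limsup\|F\|_2\le\epsilon .
\]
Then, for every $\epsilon>0$, some randomized polynomial-time estimator satisfies $\liminf E\langle\hat u,u\rangle^2\ge(c/c')q'-\epsilon$.
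\end{lemma}

\begin{proof}
\emph{Step 1: walks of two lengths.} Let $\M^k$ be the $k$-fold iterated kernel. Connectedness implies that almost every point has positive degree. So for almost every $x$ and every $k_0$, the set
\[
A=\Big\{z:\sum_{k\ge k_0}\M^k(x,z)>0\Big\}
\]
has positive measure. By its definition, $\M=0$ almost everywhere on $A\times A^c$, and hence $A$ has full measure. Thus, for almost every $(x,z)$, we have $\M^k(x,z)>0$ for infinitely many $k$.

Split the complement of $\I_0$ at random into $L$ nearly equal groups $\I_1,\ldots,\I_L$. For $i,j\in\I_0$ and $1\le k\le L$, let $\pi^{(k)}_{ij}$ be the fraction of tuples $(h_1,\ldots,h_k)\in\I_1\times\cdots\times\I_k$ for which $i,h_1,\ldots,h_k,j$ is a walk in $M$. For a random pair $(i,j)$, the mixed moments of $(\pi^{(k)}_{ij})_{k\le L}$ converge to subgraph densities of $\M$. This vector therefore converges in law to $(\M^{k+1}(x,z))_{k\le L}$ with $(x,z)$ uniform.

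Call $(i,j)$ \emph{good} if $\pi^{(k)}_{ij}>\alpha$ for at least two values of $k\le L$. Given $\eta>0$, we can choose $L$ and $\alpha>0$ so that, for large $n$, the expected fraction of pairs that are not good is at most $\eta$.

\emph{Step 2: an unbiased estimate.} Let $B^{(k)}_{ij}$ be the average, over the same tuples, of
\[
p^k(M\circ G)_{ih_1}(M\circ G)_{h_1h_2}\cdots(M\circ G)_{h_kj}.
\]
Let $E_0$ denote expectation given the partition and the observations in $\I_0$. The groups are independent, so
\[
E_0B^{(k)}_{ij}=\pi^{(k)}_{ij}X_i^\top\Sigma^kX_j/p=\pi^{(k)}_{ij}(W_{ij}+\lambda^ky_iy_j).
\]
For a good pair, take the two smallest admissible values $k<l$ and put
\[
U_{ij}=\frac{B^{(l)}_{ij}/\pi^{(l)}_{ij}-B^{(k)}_{ij}/\pi^{(k)}_{ij}}{\lambda^l-\lambda^k}.
\]
Put $U_{ij}=0$ otherwise. Then $E_0U_{ij}=y_iy_j$ on good pairs. If $y_0$ is the restriction of $y$ to $\I_0$, it follows that $E\|E_0U-y_0y_0^\top\|_F^2\le3\beta^2\eta$.

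\emph{Step 3: the error on a small subspace.} Let $V$ be a subspace of dimension $d=\lceil\zeta n\rceil$ determined by the data in $\I_0$, and let $P$ be the projection onto $V$. For unit vectors $a,b\in V$, regard $f=a^\top Ub$ as a function of the standardized observations outside $\I_0$.

The differential of $G$ satisfies $\|dG\|_F\le2\|G\|^{1/2}\|d\Xb\|_F/\sqrt p$. Each $B^{(k)}$ is a bounded multiple of a product of submatrices of $M\circ G$, and $U$ is a sum of entrywise products of the $B^{(k)}$ with bounded arrays. Therefore
\[
|\nabla f|\le C_\eta\,p^{-1/2}(1+\|M\circ G\|)^L\|G\|^{1/2}.
\]
The Gaussian inequality of Pisier (1986) gives $E_0|f-E_0f|^d\le(C\sqrt d)^dE_0|\nabla f|^d$. We sum this over the pairs $(a,b)$ in a $1/4$-net of the unit sphere of $V$, which can be chosen with at most $9^d$ points. Taking expectations and using Lemma~\ref{lem.walk}(a), we get $E\|P(U-E_0U)P\|\le C_\eta\sqrt\zeta$ for large $n$, where $C_\eta$ does not depend on $\zeta$.

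Let $\hat u$ maximize $a^\top Ua$ over unit vectors $a\in V$, and extend it by zeros outside $\I_0$. Then $\langle\hat u,y\rangle^2\ge|Py_0|^2-2\|P(U-y_0y_0^\top)P\|$. Dividing by $\beta$ gives
\begin{equation}\label{boost}
E\langle\hat u,u\rangle^2\ge(c/c')E|Pu_0|^2-4\sqrt\eta-C_\eta\sqrt\zeta-o(1).
\end{equation}

\emph{Step 4: the choice of subspace.} Let $V$ be spanned by the $d$ leading left singular vectors of $F$. Then $\|(I-P)F\|\le\|F\|_F/\sqrt d$, and so
\[
|(I-P)u_0|\le|(I-F)u_0|+\|F\|_F\,|u_0|/\sqrt d .
\]
Choose $\eta$ small, then $\zeta$ small, and then $F$ with $\epsilon$ small compared with $\sqrt\zeta$. The event $|u_0|>2$ contributes $o(1)$ to $E|(I-P)u_0|^2$. Hence $\liminf E|Pu_0|^2$ is at least $q'$ minus an arbitrarily small amount, and (\ref{boost}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.general}]
(a) For $0<\delta<1$, take $K\in\A$ with property $S(\delta^2)$ from Lemma~\ref{lem.score}. By Lemma~\ref{lem.walk}(a) and the Weierstrass theorem, some polynomial $F$ in $K^\top K$ satisfies $\limsup E\|F-N_\delta\|^4\le\delta^4$. This $F$ lies in $\A$, and Lemma~\ref{lem.upper} gives
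\[
\varphi\{(I-F)^\top(I-F)\}+\kappa\,\tau(F^\top F)\le1-\limsup\R_n+C(1+\kappa)\delta
\]
with an absolute constant $C$. Let $\delta\to0$ and then $\kappa\to\infty$.

(b) The design induced on $\I_0$ converges in probability to $\M$, and $p/|\I_0|\to c'$. The infimum in (\ref{q}) is non-decreasing in $\kappa$. So, at the ratio $c'$ and for each $\kappa\ge1$, there is $F\in\A$ with
\[
\varphi\{(I-F)^\top(I-F)\}\le1-q(c')+1/\kappa,\qquad\tau(F^\top F)\le2/\kappa .
\]
Apply Lemma~\ref{lem.boost} with $q'=q(c')$.

(c) For $1<c<c'$, parts (a) and (b) give
\[
(c/c')\,q(c')\le\liminf\R_n\le\limsup\R_n\le q(c).
\]
This proves the monotonicity. Letting $c'\downarrow c$ proves the claims at continuity points. If $1<c<c^*$, then $q(c')>0$ for some $c'>c$, and (b) applies. If $c>c^*$, then $q(c)=0$, and (a) applies.
\end{proof}

\subsection{A finite-dimensional criterion}

Suppose that the indices are split into finitely many blocks, with coordinate projections $P_a$, and that certain blocks $P_aGP_b$ are observed. An \emph{expression} is built from the $P_a$ and the observed blocks by linear combinations, products, transposes and bounded continuous functions of symmetric expressions. If $G_A$ is observed and $t_A<1$, then $G_A^{-1}$ agrees with an expression outside an event of exponentially small probability, and we treat it as one.

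The next lemma is a form of the Birman--Schwinger principle. As in Noiry (2021), it detects the signal through an atom of a spectral measure.

\begin{lemma}\label{lem.bs}
Let $K,H_1,\ldots,H_k$ be symmetric expressions, and let $D$ be a symmetric $k\times k$ matrix. Suppose that $K(G)$ has property $S(0)$, with $T$ ranging over functions of the observed blocks. Suppose also that, in operator norm,
\begin{equation}\label{rank}
K(W)-K(G)=\lambda\sum_{i,j}D_{ij}H_i(W)\,yy^\top H_j(W)+o_p(1).
\end{equation}
Put $\Omega_{ij}=\lambda\lim\langle H_i(G)y,H_j(G)y\rangle$, and let $\rho$ be the largest eigenvalue of $D\Omega$. Then
\[
q_0=\lim_{\delta\to0}\lim_{n\to\infty}E|N_\delta u|^2
\]
exists, where $N_\delta$ is formed from $K(G)$. It is zero if $\rho<1$ and positive if $\rho>1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the limit space.} The projections and the observed blocks of $W$ have a limiting joint distribution. Let $(\mathcal N,\tau)$ be the tracial von Neumann algebra generated by their limits, and let $\mathcal H=L^2(\mathcal N,\tau)$. For an expression $F$ we have $u^\top F(W)u\to\tau(F^W)$, where $F^W\in\mathcal N$ is the limit of $F(W)$. We therefore identify $u$ with $1\in\mathcal H$ and let $F^W$ act by left multiplication.

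In this proof $\beta$ stands for its limit $\lambda/c$. Let $F^G$ be the operator on $\mathcal H$ obtained by adding $\beta(P_au)(P_bu)^*$ to the $(a,b)$ block in $F^W$. Expanding polynomials, and then approximating continuous functions, gives
\[
u^\top F(G)u\to\langle u,F^Gu\rangle,\qquad n^{-1}\tr F(G)\to\tau(F^W)
\]
in probability and in mean. By induction on the degree, polynomials $F$ produce the same set of vectors $F^Gu$ as of vectors $F^Wu$. The vectors $F^Gu$ thus span a dense subspace of $\mathcal H$. Property $S(0)$ becomes
\begin{equation}\label{limstein}
\langle K^Gu,F^Gu\rangle=\tau(F^W)\quad\text{for every expression }F .
\end{equation}

Let $\nu$ be the spectral measure of $K^G$ at $u$, and let $\mu$ be the distribution of $K^W$. Taking $F$ to be a function of $K$ in (\ref{limstein}) gives $x\,\nu(dx)=\mu(dx)$. Both measures are nonnegative, so $\nu$ is carried by $[0,\infty)$ and $\mu$ by $(0,\infty)$. Hence $K^W$ is positive and injective. Let $u_*$ be the projection of $u$ onto $\ker K^G$. Then $q_0=|u_*|^2$.

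\emph{Step 2: the inverse of $K^W$.} Put $r_\epsilon(x)=1/(|x|+\epsilon)$. By (\ref{limstein}),
\begin{equation}\label{normal}
\tau\{r_\epsilon(K^W)F^W\}=\langle K^Gr_\epsilon(K^G)u,F^Gu\rangle\longrightarrow\langle u-u_*,F^Gu\rangle
\end{equation}
as $\epsilon\to0$. In the equality, replace $F$ by $FN_\delta$ and let $\delta\to0$ with $\epsilon$ fixed. The left side tends to zero because $\mu(\{0\})=0$. Letting $\epsilon\to0$ afterwards shows that $\langle u-u_*,F^Gu_*\rangle=0$ for every $F$. For a symmetric expression $H$, applying this and (\ref{normal}) to $F=H^2$ gives
\[
\lim_{\epsilon\to0}\langle H^Wu,r_\epsilon(K^W)H^Wu\rangle=|H^Gu|^2-|H^Gu_*|^2 .
\]
So the vectors $g_i=\sqrt{\lambda\beta}\,(K^W)^{-1/2}H_i^Wu$ exist in $\mathcal H$. Their Gram matrix $\Omega_0$ satisfies $\Omega_0\preceq\Omega$, with equality if $u_*=0$. By (\ref{rank}),
\[
K^G=(K^W)^{1/2}(I-Q)(K^W)^{1/2},\qquad Q=\sum_{i,j}D_{ij}g_ig_j^* .
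\]
The nonzero eigenvalues of $Q$ are those of $\Omega_0^{1/2}D\Omega_0^{1/2}$.

\emph{Step 3: the two cases.} Suppose that $u_*\ne0$. Since $(K^W)^{1/2}$ is injective, $Q$ has the eigenvalue 1. Since $\Omega_0\preceq\Omega$, we can write $\Omega_0^{1/2}=\Omega^{1/2}O$ with $\|O\|\le1$. It follows that $\Omega^{1/2}D\Omega^{1/2}$ has an eigenvalue of at least 1, so $\rho\ge1$.

Suppose that $u_*=0$. By (\ref{normal}), $\langle u,F^Gu\rangle\ge0$ whenever $F^W\succeq0$. Applying this to $F^\top KF$ and using density, we get $K^G\succeq0$. The range of $(K^W)^{1/2}$ is dense, so $Q\preceq I$. As $\Omega_0=\Omega$, this gives $\rho\le1$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm.decomp}--\ref{thm.loss}}

\begin{proof}[Proof of Theorem~\ref{thm.decomp}]
Given the rows of $\Zb$ in $C_1\cup\cdots\cup C_{k-1}$, the law of $W_{C_k}$ depends only on $W_{S_k}$, by rotational invariance of the new rows. The density of $M\circ W$ is therefore $\prod_A\pi_A(W_A)^{\sigma_A}$, where $\pi_A$ is the Wishart density of $W_A$ (Dawid and Lauritzen, 1993). Each index lies in one more clique than separators. So the gradient of $-2/p$ times the log density is
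\[
J=I-\sum_A\sigma_A\frac{p-|A|-2}{p}\,W_A^{-1}.
\]

Integrating by parts in $u$ with $M\circ G$ held fixed gives the identity in (\ref{stein}) for this $J$, up to an error $o(1)$ that is uniform over $\|T\|\le1$. To justify this at the boundary of the support, multiply the density by Lipschitz cutoffs of the smallest eigenvalues of the $W_{C_k}$. Let each cutoff vanish near zero and equal 1 above $(1-\sqrt{t_{C_k}})^2/2$. The extra terms have polynomially bounded moments, and they vanish outside an event of exponentially small probability.

By (\ref{inv}), $1+y^\top W_A^{-1}y\to1/a_A$, where $a_A=(1-t_A)/(1+\theta t_A)$. The Sherman--Morrison formula gives, with errors that vanish in $L^2$,
\begin{equation}\label{SM}
G_A^{-1}=W_A^{-1}-a_AW_A^{-1}yy^\top W_A^{-1}+o(1),\qquad G_A^{-1}y=a_AW_A^{-1}y+o(1).
\end{equation}
Hence the matrix (\ref{K}) satisfies $K(G)u=(I-\lambda J)u+o(1)$, and it has property $S(0)$. It also satisfies (\ref{rank}), with $H_A(G)=G_A^{-1}$ and with diagonal coefficients $\sigma_A(1-t_A)$.

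It remains to find the Gram matrix of the vectors $G_A^{-1}y$. Put $L=A\cap B$. Only the $L\times L$ corners of $W_A^{-1}$ and $W_B^{-1}$ contribute to $\tr(W_A^{-1}W_B^{-1})$, and these corners are independent given the rows $\Zb_L$. The block inverse formula and the mean of an inverse Wishart matrix give
\[
E\{(W_A^{-1})_{LL}\mid\Zb_L\}=\frac{p-|L|-2}{p-|A|-2}\,W_L^{-1}.
\]
By (\ref{inv}) and (\ref{SM}), it follows that
\begin{align*}
\lambda\langle G_A^{-1}y,G_B^{-1}y\rangle&\to\lambda^2a_Aa_B\,\frac{(1-t_L)^2}{(1-t_A)(1-t_B)}\cdot\frac{t_L}{(1-t_L)^3}\\
&=\frac{\lambda^2}{(1+\theta t_A)(1+\theta t_B)}\cdot\frac{t_L}{1-t_L}.
\end{align*}
This shows that $\Omega$ in (\ref{DO}) is positive semidefinite. It also shows that the product $D\Omega$ of Lemma~\ref{lem.bs} is similar, by a diagonal matrix, to the one formed from (\ref{DO}).

If $\rho<1$, then $q_0=0$, and Lemma~\ref{lem.upper} gives $\R_n\to0$. If $\rho>1$, then by continuity this remains true when all the limiting sizes are multiplied by $c/c'$, for some $c'>c$. So $q_0>0$ for the subsample $\I_0$. The design has a connected limit, because the separators are non-empty. By Lemma~\ref{lem.upper}, we can apply Lemma~\ref{lem.boost} with $q'=q_0$ and $F=N_\delta$ for small $\delta$.
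\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.star}]
We use the identity
\begin{equation}\label{id}
(1+\theta x)^2=\lambda^2x+(1-x)(1-\theta^2x).
\end{equation}

(a) The design is decomposable, and all its separators equal $S$. Let $g$ and $d$ be the values of $x/(1-x)$ and $\lambda^2(1-x)/(1+\theta x)^2$ at $x=t$. Let $g_k$ and $d_k$ be their values at $x=t+r_k$.

The matrix $\Omega$ is the covariance matrix of a vector that equals $z$ on every separator and $z+z_k$ on $C_k$, where $z,z_1,\ldots,z_m$ are independent with variances $g,g_1-g,\ldots,g_m-g$. So $\rho<1$ if the quadratic form
\[
\frac{z^2}{g}+(m-1)d\,z^2+\sum_k\Big\{\frac{z_k^2}{g_k-g}-d_k(z+z_k)^2\Big\}
\]
is positive definite, and $\rho>1$ if it takes a negative value.

The coefficient of $z_k^2$ has the sign of $e_k=1/d_k-g_k+g$. By (\ref{id}), $e_k=1/d-\theta^2r_k/\lambda^2$, which is a positive multiple of the $k$th denominator in (\ref{star}). If some $e_k\le0$, the form is indefinite. Otherwise its minimum over $z_1,\ldots,z_m$ is $z^2$ times
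\[
\frac1g-d-\sum_k\Big(\frac1{e_k}-d\Big)=\frac{d}{\lambda^2g}\,(1-\Theta).
\]
The claim now follows from Theorem~\ref{thm.decomp}.

(b) Suppose that $\Theta<1$. Split the non-landmarks into $m$ equal groups and reveal the inner products within the groups. As $m\to\infty$, (\ref{star}) tends to (\ref{nystrom}). For large $m$, part (a) shows that $u$ is unrecoverable even with these extra entries.

Suppose that $\Theta>1$. Let $R$ be the complement of $S$, and use only the blocks $G_S$ and $G_{RS}$. Given $\Zb_S$, the rows of $W_{RS}$ are independent $N(0,W_S/p)$ vectors. Put
\[
\Delta(W)=[-W_{RS}W_S^{-1},\ I_R],\qquad H(W)=\Delta(W)^\top\Delta(W).
\]
The gradient of $-2/p$ times the log density of $(W_S,W_{RS})$ is
\[
J=I-\frac{p-n-2}{p}\,W_S^{-1}-H(W),
\]
and the identity in (\ref{stein}) holds up to $o(1)$, by the same cutoff as before.

Write $a=(1-t)/(1+\theta t)$ and $s=\lambda/(1+\theta t)$, so that $\theta a=s-1$. Write $h=W_S^{-1}y$, $e=\Delta(W)y$ and $h'=H(W)y$. By (\ref{inv}) and the conditional law of $W_{RS}$,
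\[
a|e|^2\to rs,\qquad|h|^2\to\frac{\lambda t}{(1-t)^3},\qquad\langle h,h'-rh\rangle\to0,\qquad|h'-rh|^2\to\frac{\lambda r}{(1-t)^2}.
\]
By (\ref{SM}), $\Delta(G)=\Delta(W)-aeh^\top+o(1)$. Therefore, up to $o(1)$,
\[
H(G)=H(W)-a(h'h^\top+hh'^\top-rs\,hh^\top),\qquad H(G)y=a(h'-rs\,h).
\]
Define
\[
K(G)=\lambda\{1+\theta(t+r)\}G_S^{-1}+\lambda a^{-1}H(G)-\theta I .
\]
Since $a\{1+\theta(t+r)\}-rs=1-t-r$, we get $K(G)y=(I-\lambda J)y+o(1)$ and
\[
K(W)-K(G)=\lambda\{(1-t-r)hh^\top+h'h^\top+hh'^\top\}+o(1).
\]
Thus Lemma~\ref{lem.bs} applies with $H_1(G)=G_S^{-1}$ and $H_2(G)=H(G)+r(s-1)G_S^{-1}$. Here $H_1(G)y=ah+o(1)$ and $H_2(G)y=a(h'-rh)+o(1)$, so that
\[
D=\begin{pmatrix}1-t+r-2rs&1\\1&0\end{pmatrix},\qquad\Omega=s^2\begin{pmatrix}t/(1-t)&0\\0&r\end{pmatrix}.
\]
By (\ref{id}),
\[
\det(I-D\Omega)=1-\frac{s^2t}{1-t}\{1-t+r(s-1)^2\}=\frac{1-t}{(1+\theta t)^2}\,(1-\Theta)<0 .
\]
Hence $\rho>1$, and recoverability follows as at the end of the proof of Theorem~\ref{thm.decomp}.
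\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.loss}]
(a) The two halves of one group have no observed inner products between them, so it is enough to prove the second statement. We may take $\delta<1/2$ and shrink both sets to size $\lfloor\delta n\rfloor$. Reveal every inner product except those between the two sets. This is the design of Theorem~\ref{thm.star}(a) with $t=(1-2\delta)/c$ and $r_1=r_2=\delta/c$, and $t+r_k<1$ because $c>1$. At $\theta=\sqrt c$, (\ref{star}) and (\ref{id}) give
\[
\Theta=1-2\delta+2\delta\,\frac{\lambda^2t}{\lambda^2t+(1-t)\delta}<1 .
\]
Since $\Theta$ is increasing in $\theta$ and continuous where it is finite, $\Theta<1$ for all $\lambda$ below some $\lambda''>\lambda'$.

(b) Fix a group $A$. For large $n$, the other groups contain two disjoint unions of groups, $B$ and $B'$, with at least $p$ observations each. Almost surely $\Xb_B$ and $\Xb_{B'}$ have rank $p$. With $+$ denoting the Moore--Penrose inverse, we then have $G_{AA}=G_{AB}\,G_{B'B}^{+}\,G_{B'A}$, and the right side involves only inner products between different groups.
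\end{proof}

\end{document}
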